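# Each Step of Look-Ahead Improves the Convergence Rate of Batch Bayesian Optimization under Smooth Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Two- and multi-step lookahead acquisition functions cost much more to optimize than expected improvement. The case for paying this cost has rested on experiments and on specially constructed problems. This paper proves that lookahead changes the rate of convergence under stationary Gaussian process priors. We study a fixed number of noise-free batches that follow a space-filling design of $n$ points, under a Markov Matérn prior with large smoothness $\nu$, in any dimension. We show that $k$-step lookahead has expected regret $n^{-\Theta(\nu^{2-2^{1-k}})}$, with constants independent of $\nu$. The exponent has order $\nu$ for batch expected improvement, $\nu^{3/2}$ for two-step lookahead, and $\nu^{7/4}$ for three-step lookahead. The number of batches affects only the constant, so the order of the exponent is set by how far a method plans rather than by how often it adapts. We also separate two-step from one-step lookahead under the squared exponential prior.

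## 1 Introduction

We study the minimization of an expensive function $f$ on $\mathcal A=[0,1]^d$ from exact evaluations made in batches. Bayesian optimization (BayesOpt) models $f$ as a Gaussian process (GP). After an initial design, it chooses each batch by maximizing an acquisition function computed from the posterior.

Expected improvement [Jones et al., 1998] and its batch form $q$-EI [Ginsbourger et al., 2010] treat the current batch as the last one. The Bayes-optimal policy plans for all remaining batches, but its dynamic program is too large to solve. Between these lie methods that plan a few steps ahead [Osborne et al., 2009, Ginsbourger and Le Riche, 2010, González et al., 2016, Lam et al., 2016]. Wu and Frazier [2019] made the two-step acquisition function, 2-OPT, fast to optimize and found it more robust than one-step methods in experiments. Jiang et al. [2020] extended gradient-based optimization to greater depths.

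How much does this planning gain? Ginsbourger and Le Riche [2010] show by example that expected improvement is suboptimal. Yue and Al Kontar [2020] give conditions under which rollout does no worse than its base policy. Neither work gives a rate. Arbitrarily large gains from lookahead are known for active search [Garnett et al., 2012] and for heterogeneous evaluation costs [Astudillo et al., 2021], on instances built for the purpose.

For ordinary priors, existing theory suggests that the gain is small. One-step rules are nearly optimal in the related problems where the optimal policy can be computed [Frazier, 2018, Sect. 4.4]. Sequential expected improvement also attains the minimax rate over Matérn function classes [arXiv:2607.29245, sharpening Bull, 2011]. Recent regret bounds for one-step and parallel methods [Takeno, 2026, Takeno and Iwazaki, 2026] do not compare planning depths.

**Contributions.** We determine, up to constant factors, the exponent in the expected regret of $k$-step lookahead under smooth Markov Matérn priors. The result holds for every depth, every dimension and every fixed number of batches. To our knowledge it is the first proof that two-step lookahead converges at a faster rate than expected improvement under a stationary GP prior, and the first that each further step gains again. The lower bound applies to the lookahead policy itself, under its own prior, however it breaks ties. We also show that under the squared exponential prior, 2-OPT's regret is smaller than every fixed power of $q$-EI's.

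Our proofs build on several known ideas. The upper bound eliminates regions with confidence bounds, as in de Freitas et al. [2012]. It controls the set of near-minimizers using Minty's [1962] parametrization of monotone maps. The lower bound uses the screening effect in kriging [Stein, 2002], which we obtain from the energy argument used for the decay of Lagrange functions [Hangelbroek et al., 2010]. The number $2-2^{1-k}$ also appears in batched bandits [Perchet et al., 2016], where $k$ counts batches rather than planning depth.

## 2 The $k$-Step Lookahead Policy

This section gives the model (Sect. 2.1) and the policies we compare (Sect. 2.2).

### 2.1 Gaussian process model

The objective $f$ is a centered GP with a known Matérn kernel of smoothness $\nu$. Its spectral density is proportional to $(\ell^{-2}+|\xi|^2)^{-\tau}$, where $\tau=\nu+d/2$. The process is a Markov random field when $\tau$ is an integer. This includes every half-integer $\nu$ in odd dimension.

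We first evaluate $f$ on a design $D_0$ of $n$ points. Its fill distance $h$ is the largest distance from a point of $\mathcal A$ to $D_0$. We then run $r$ stages of $q$ evaluations each. The *loss* is the smallest value observed.

### 2.2 Lookahead acquisition functions

A *plan* is an adaptive rule for choosing a given number of batches. At stage $j$, *$k$-step lookahead* considers plans for the next $\min(k,r-j+1)$ stages. It finds one whose posterior expected loss is within a tolerance $\eta\ge0$ of the infimum. It evaluates that plan's first batch and then plans again.

In plans of two or more stages, the last batch may be restricted to any fixed size between $1$ and $q$. Thus $k=1$ is $q$-EI. Taking $k=2$ with a last batch of one point gives the 2-OPT method of Wu and Frazier [2019]. Taking $k=r$ with full batches gives the Bayes-optimal policy.

We write $\mathrm{Reg}_k$ for the prior expectation of the final loss of $k$-step lookahead minus $\min_{\mathcal A}f$.

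## 3 The Value of Lookahead

### 3.1 Rates of convergence

The proofs of both theorems below are in the supplement.

**Theorem 1.** *There are positive constants $\nu_0,\gamma_-,\gamma_+$, depending only on $d$ and $k$, for which the following holds. Suppose that:*

- *$\nu\ge\nu_0$, and $\nu+d/2$ is an integer.*
- *The initial design has fill distance $h=n^{-1/d+o(1)}$.*
- *The number of stages $r\ge k$ is fixed, and $\nu^{2d}\le q\le n$.*
- *The tolerance $\eta$ decays faster than every power of $n$.*

*Then, for all sufficiently large $n$,*

$$n^{-\gamma_+r^3\beta}\;\le\;\mathrm{Reg}_k\;\le\;n^{-\gamma_-\beta},\qquad \beta=\nu^{\,2-2^{1-k}}.$$

Grids satisfy the condition on $h$, and so do uniform random designs, almost surely. The upper bound does not need $\nu+d/2$ to be an integer.

Applying the theorem at two consecutive depths gives, for $k<r$ and some $\gamma=\gamma(d,k)>0$,

$$\mathrm{Reg}_{k+1}\le(\mathrm{Reg}_k)^{\gamma\,\nu^{2^{-k}}/r^3}.$$

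For smooth enough priors, each added step of lookahead therefore gains a polynomial factor in $n$, and no depth below $r$ attains the Bayes-optimal rate. Extra batches are a poor substitute for depth: $q$-EI needs at least of order $\nu^{1/6}$ stages to match two stages of 2-OPT. The theorem also supports Wu and Frazier's use of a single second-stage point, since a full second batch leaves the order of the exponent unchanged.

The first separation persists under the squared exponential kernel.

**Theorem 2.** *Suppose that:*

- *The kernel is $\exp(-|x-y|^2/2)$, with $d\ge2$ and $2\le r\le2^{d-1}$.*
- *$D_0$ is the grid with $N$ equally spaced values per coordinate, including $0$ and $1$, and $q=n=N^d$.*
- *$q$-EI is maximized exactly, and 2-OPT is maximized to within $e^{-n}$.*

*Then $\mathrm{Reg}_1\ge e^{-CN\log N}$ for a constant $C$, while $\mathrm{Reg}_2\le e^{-aN\log N}$ for every $a$, once $N$ is large enough.*

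### 3.2 Why depth matters

The following account is informal.

**Flat minima determine what $k$ stages can achieve.** Suppose $f$ is known to accuracy $\varepsilon$. With probability $\varepsilon^{\Theta(t)}$, its minimum looks flat to order $t$ in some direction. The minimizer is then located only to within $\varepsilon^{1/t}$, and one more batch improves the accuracy only to about $\varepsilon^{\nu/t}$. Balancing these probabilities against the final error over $k$ stages gives $\beta$.

**Neglected risks prevent further stages from helping.** Lookahead ignores a basin if its chance of containing the minimum is too small to justify one evaluation. It judges this against the regret it expects $k$ stages from now. A risk that is negligible on that scale can dominate the much smaller regret that $r$ stages could have reached. We construct a sequence of basins, each much less promising than the one before. The policy can reach at most one new basin per stage, so it has only $k$ stages left for the last.

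## 4 Conclusions

Under smooth priors, the depth of lookahead governs the rate of batch BayesOpt. Our lower bounds come from rare bad outcomes, which is consistent with the robustness that Wu and Frazier [2019] observed.

The results have limits. They concern a fixed number of batches after a large initial design. The separation in Theorem 1 needs large $\nu$, and it does not cover the common choice $\nu=5/2$ or the fully sequential case $q=1$. For the squared exponential kernel we separate only the first two depths.

# Supplementary Material

## A Proof of Theorem 1

Throughout, $n$ is large. Constants $c,C>0$ may depend on anything except $n$, $q$ and the data. Constants written $\Gamma$ appear in exponents and depend **only on $d$ and $k$**. We write $O(h^\infty)$ for a quantity that is $O(h^a)$ for every $a$, uniformly in the data. Randomized rules are handled by conditioning on their random seeds. Set

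$$b_j=\nu^{2^{j-k}},\qquad\text{so that}\qquad b_k=\nu,\quad b_1\cdots b_{j-1}=b_j/b_1,\quad \beta=\nu^2/b_1 .$$

We regard $f$ as a process on $\mathbb R^d$. Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^\tau(\mathbb R^d)$, with norm $\|\cdot\|$. Given evaluations on a finite set $D$, adaptively chosen or not, the posterior is Gaussian. Its Cameron–Martin space is $H_D=\{v\in H:v|_D=0\}$, and we write $\mu$ for its mean.

For $x\notin D$, let $e_{D,x}$ be the normalized projection onto $H_D$ of the kernel section at $x$. Then $e_{D,x}(x)$ is the posterior standard deviation at $x$. Observing $f(x)$ adds $Ze_{D,x}$ to $\mu$, where the innovation $Z$ is standard normal.

We use three standard facts.

- **(F1) Sampling inequalities** [Narcowich et al., 2005, Arcangéli et al., 2007]. If $v\in H_{D_0}$, then $\|v\|_{C^i(\mathcal A)}\le Ch^{\nu-i}\|v\|$ for integers $i\le\nu/4$. For integer $\tau$ and a ball $B\subset\mathcal A$ of fixed radius, $\|v\|_{H^{\tau-1}(B)}\le Ch\|v\|_{H^\tau(B)}$.
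- **(F2) The Dudley and Borell inequalities.** Let $X$ be a centered GP on a subset of $\mathcal A$, with standard deviation at most $s\le1/2$ and $\mathbb E(X(x)-X(y))^2\le C|x-y|^2$. Then $\mathbb P\big(\sup|X|>s(C\sqrt{\log(1/s)}+z)\big)\le2e^{-z^2/2}$. The increment condition holds for $f-\mu$ and its first two derivatives, because conditioning reduces variances.
- **(F3) The Gaussian shift inequality** [Kuelbs and Li, 1998]. If $g$ is in the Cameron–Martin space and $\mathbb P(f-g\in E)\ge\Phi(-\zeta)$, then $\mathbb P(f\in E)\ge\Phi(-\zeta-\|g\|)$. Here $\Phi$ is the standard normal cdf.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$. We need three lemmas.

**Lemma 1.** *Fix $m\ge1$. Except with probability $C\varepsilon^{m/4}$, the set $\{x\in\mathcal A:f(x)\le\min_{\mathcal A} f+\varepsilon\}$ can be covered by $m^d$ cubes of side $2\varepsilon^{1/(2m+2)}$.*

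*Proof.* Let $u$ be one coordinate of $x$, and let $V(x)=(u,u^2,\dots,u^m)$. These functions are restrictions of elements of $H$. So on $\mathcal A$ we can write $f=f^\perp+\langle a,V\rangle$, where $a$ is a nondegenerate Gaussian vector independent of $f^\perp$. Let $p$ be its density.

Fix $f^\perp$. Let $W(a)$ be the convex hull of the points $V(x)$, over all $\varepsilon$-minimizers $x$. Adding the near-optimality inequalities for $a$ and $a'$ gives

$$\langle a-a',v-v'\rangle\le2\varepsilon\qquad\text{for } v\in W(a),\ v'\in W(a').$$

If $a-v=a'-v'$, this says $|v-v'|^2\le2\varepsilon$. Substituting $y=a-v$,

$$\mathbb E\,\mathrm{vol}\,W(a)=\iint 1\{v\in W(y+v)\}\,p(y+v)\,dv\,dy\le C\varepsilon^{m/2}\int\sup_{|v|\le\sqrt m}p(y+v)\,dy\le C\varepsilon^{m/2}.$$

Put $\rho=\varepsilon^{1/(2m+2)}$. Suppose there are $m+1$ $\varepsilon$-minimizers whose $u$-coordinates are pairwise at least $\rho$ apart. Vandermonde's formula then gives $\mathrm{vol}\,W(a)\ge\rho^{m(m+1)/2}/m!=\varepsilon^{m/4}/m!$. By Markov's inequality this has probability at most $C\varepsilon^{m/4}$. Otherwise $m$ intervals of length $2\rho$ cover the $u$-coordinates. A union bound over the $d$ coordinates finishes the proof. $\square$

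**Lemma 2.** *Let $\tau$ be an integer, let $D\supseteq D_0$, and let $B(y,3\varrho)\subset\mathcal A$ with $\varrho$ fixed.*

*(a) If $x\notin B(y,3\varrho)$, then $\|e_{D,x}\|_{H^\tau(B(y,2\varrho))}=O(h^\infty)$.*

*(b) If $v\in H_{D_0}$, then $\|\chi((\cdot-y)/\varrho)\,v\|\le(1+Ch)\|v\|$.*

*Proof.* The inner product of $H$ is $\sum_{|\alpha|\le\tau}c_\alpha\int\partial^\alpha v\,\partial^\alpha v'$, with every $c_\alpha>0$. Part (b) follows from Leibniz's rule and (F1).

For (a), write $e=e_{D,x}$. Take concentric balls $B\subsetneq B'\subset B(y,3\varrho)$ and a smooth $\phi\ge0$ that equals $1$ on $B$ and is supported in $B'$. The function $\phi e$ vanishes on $D\cup\{x\}$, so it is orthogonal to $e$. Expanding this inner product and applying (F1) gives

$$\|e\|^2_{H^\tau(B)}\le C\|e\|_{H^\tau(B')}\|e\|_{H^{\tau-1}(B')}\le Ch\|e\|^2_{H^\tau(B')}.$$

Iterate over any fixed number of balls with radii between $2\varrho$ and $3\varrho$. $\square$

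**Lemma 3.** *Let $f$ be a GP with Cameron–Martin space $H_D$ and any mean. Run a plan on it for zero or more stages. Let $U\subset H_D$ be a subspace of dimension $N\ge1$, determined by the resulting data, whose members vanish at all evaluated points. Suppose that for every $f\in E$, the set $\{v\in U:\|v\|\le1,\ f+v\in E'\}$ has volume at least $V_0$. Then*

$$\mathbb P(E')\ge30^{-N}V_0\,(\mathbb P(E)/2)^5.$$

*Proof.* Given the data, write $f=f^\perp+\xi$, where $\xi$ is standard Gaussian in $U$ and independent of $f^\perp$. Let $p=\mathbb P(E)$ and $s^2=4\log(2/p)+2N\log2$. Then $\mathbb P(\|\xi\|>s)\le2^{N/2}e^{-s^2/4}=p/2$.

Hence, with probability at least $p/2$, the data and $f^\perp$ are such that $f^\perp+\xi_0\in E$ for some $\|\xi_0\|\le s$. In that case $\{\xi:f^\perp+\xi\in E'\}$ has volume at least $V_0$ inside the ball of radius $s+1$. On that ball the density of $\xi$ is at least $(2\pi)^{-N/2}e^{-s^2-1}\ge30^{-N}(p/2)^4$. $\square$

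We will bound $V_0$ as follows. If a linear bijection $U\to\mathbb R^N$ has operator norm at most $C$, then the preimage of a box with sides at least $\varepsilon$ has volume at least $(\varepsilon/C)^N$.

### A.1 Proof of the upper bound

During the last $k$ stages, the continuation of each plan is available at the next stage. Lookahead's expected loss is therefore at most $k\eta$ plus that of any $k$-stage plan started at stage $r-k+1$. We exhibit such a plan. It uses only $D_0$ and its own evaluations, and its last batch has one point.

Let $m_j=\lceil\nu/b_j\rceil$, $\varepsilon_1=h^{\nu/2}$, $\varepsilon_{j+1}=\varepsilon_j^{\nu/(4m_j+4)}$ and $X_1=\mathcal A$. At its stage $j<k$ the plan forms

$$X_{j+1}=\{x\in X_j:\mu(x)\le\min\nolimits_{X_j}\mu+2\varepsilon_j\}.$$

It covers this set by $m_j^d$ cubes in $\mathcal A$ of side $s_j=2(4\varepsilon_j)^{1/(2m_j+2)}$, and gives up if it cannot. In each cube it evaluates a tensor grid with $p=\lceil\nu\rceil-1$ points per side. This takes at most $\nu^{2d}$ evaluations. At stage $k$ it evaluates a minimizer of $\mu$ on $X_k$.

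The space $H$ embeds in $C^p$. If a unit-norm function vanishes on one of these grids, then its Taylor polynomial of degree $p-1$ is $O(s_j^p)$ on the grid, and hence on the cube. So the posterior standard deviation on $X_{j+1}$ is at most $Cs_j^{\nu-1}$. On $X_1$ it is at most $Ch^\nu$, by (F1). Thus, by (F2), we have $|f-\mu|\le\varepsilon_j$ on $X_j$ at every stage reached, except with probability $O(h^\infty)$.

When these bounds hold, $X_{j+1}$ contains a minimizer of $f$ and consists of $4\varepsilon_j$-minimizers. By Lemma 1, the plan gives up with probability at most $C\sum_{j<k}\varepsilon_j^{m_j/4}$. Otherwise its regret is at most $2\varepsilon_k$.

Write $\varepsilon_j=h^{\lambda_j}$. Since $4m_j+4\le12\nu/b_j$, we have $\lambda_j\ge12^{-j}\nu b_j/b_1$. Hence $m_j\lambda_j\ge12^{-k}\beta$ and $\lambda_k\ge12^{-k}\beta$. Bounding the regret on the failure event by Cauchy–Schwarz gives $\mathrm{Reg}_k\le Ch^{12^{-k}\beta/8}+k\eta$. $\square$

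### A.2 A flat minimum defeats every $k$-stage plan

Let $t_j=4\lceil\nu/b_j\rceil$ for $j\le k$, and let $t_{k+1}=2$. For $\nu\ge\nu_0$ we have $t_1+2\le\nu/4$ and $t_{j+1}\le t_j/2$. Define

$$R_1=h^2,\qquad\rho_j=R_j^{6\nu/t_j}\le R_j^{24},\qquad R_{j+1}=\rho_jh^{d+1}.$$

Writing $R_j=h^{a_j}$, we have $a_{j+1}\le\Gamma b_ja_j$, and so $a_j\le\Gamma b_j/b_1$. Consequently

$$\nu t_ja_j\le\Gamma\beta\quad(j\le k),\qquad a_{k+1}\le\Gamma\beta.\tag{1}$$

**Sites.** Let $J=r-k+1$. Choose *sites* $S_l=B(c_l,\varrho)$ for $l=0,\dots,J$, with $\varrho$ fixed and the balls $B(c_l,3\varrho)$ disjoint and inside $\mathcal A$. We take $c_0\in D_0$. We take the other centers at distance at least $cn^{-1/d}$ from $D_0$, which is possible by comparing volumes. The *core* of site $l$ is $B(c_l,h^2)$.

Within a site we use coordinates $(u,w)\in\mathbb R\times\mathbb R^{d-1}$ centered at $c_l$. Its *axis* is the line $w=0$, whose points we identify with their $u$-coordinates. For $|\theta|\le1$ put

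$$G_\theta(u)=f(u,0)+\theta\cdot\nabla_wf(u,0).$$

Let $\psi$ be a smooth function equal to $2u^{t_1}/t_1!+|w|^2$ on each site and bounded away from zero from below elsewhere. As the centers vary with $n$, we keep $\psi$ in a fixed compact subset of $C^{t_1+2}(\mathcal A)$. Write $\|\cdot\|_*$ for the norm of that space. Fix $\delta>0$ so small that $\|f-\psi\|_*\le(k+2)\delta$ implies $f\ge\delta$ off the sites and, on each site,

$$G_\theta^{(t_1)}\ge1,\qquad f(u,w)\ge G_w(u)+|w|^2/2.\tag{2}$$

For $j\le k$, call $f$ *$j$-flat* at an axis point $y$ if the following hold for all $|\theta|\le1$:

- (i) $\|f-\psi\|_*\le(j+1)\delta$;
- (ii) $G_\theta^{(t_j)}\ge0$ on $[y-R_j,y+R_j]$;
- (iii) $|G_\theta^{(i)}(y)|\le R_j^{3\nu}$ for $0\le i<t_j$;
- (iv) $f\ge R_j^\nu$ on $\mathcal A\setminus B(y,R_j/2)$.

**Lemma 4.** *Let $D$ have at most $rn$ points, none of them in the core of site $l$. Let $f$ be a GP with Cameron–Martin space $H_D$ and any mean, which is $1$-flat at $c_l$ with probability at least $p$. Then every $k$-stage plan with batches of size at most $n$ **misses** with probability at least $p^{\Gamma}h^{\Gamma\beta}$. Missing means that $f$ is $C$-Lipschitz and that some point $y$ on the axis in the core satisfies*

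$$f(x)\ge f(y)+h^{\Gamma\beta}$$

*for every $x$ that is in $D$ or is evaluated by the plan.*

*Proof.* Let $y_1=c_l$. The data before stage $j$ determine the batch at stage $j$. As a function of these data, choose an axis point $y_{j+1}$ within $\rho_j$ of $y_j$, such that $B(y_{j+1},R_{j+1})$ contains no point evaluated up to and including stage $j$. This is possible because there are $o(h^{-d-1})$ such points.

Let $E_j$ be the event that $f$ is $j$-flat at $y_j$, and let $E_{k+1}$ be the event of missing. We pass from $E_j$ to $E_{j+1}$ by Lemma 3. Write $y,R,t$ for $y_j,R_j,t_j$, and use primes for index $j+1$. Set $\varepsilon'=R'^{\,3\nu}$ if $j<k$, and $\varepsilon'=R^{2\nu}R'^{\,3}$ if $j=k$.

Let $U$ consist of the functions

$$v(x)=\chi\big((x-y)/R\big)\,\big(P(u)+w\cdot Q(u)\big),$$

where $P$ is a polynomial of degree at most $t'$ and $Q$ is a vector of polynomials of degree less than $t'$. This space has dimension $dt'+1$. Its members vanish at all points evaluated before stage $j$. Adding one to $f$ therefore changes neither the batch at stage $j$ nor $y'$.

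Let $f\in E_j$. Taylor's theorem, with (i) and (iii), gives

$$|G^{(i)}_\theta(y')|\le C(R^{3\nu}+\rho_j^{t/2})\le CR^{3\nu}\qquad(i<t').$$

Since $t-t'$ is even, (ii) and (iii) give $G_\theta^{(t')}\ge-CR^{3\nu}$ on $[y-R,y+R]$.

Call $v\in U$ *admissible* if both of the following hold:

- $P^{(t')}\in[2R^{2\nu},3R^{2\nu}]$;
- all derivatives of order less than $t'$ at $y'$, of $(f+v)(u,0)$ and of each component of $\nabla_w(f+v)(u,0)$, are at most $\varepsilon'/d$ in absolute value.

These conditions confine the derivatives of $P$ and $Q$ at $y'$ to a box, and those derivatives are bounded functionals of $v$. So the admissible set has volume at least $(\varepsilon'/C)^{dt'+1}$, which is at least $h^{\Gamma\beta}$ by (1). All coefficients of an admissible $v$ are $O(R^{2\nu})$. Hence $|v|\le CR^{2\nu}$ and, by scaling, $\|v\|\le CR^{\nu}$.

We now check that $f+v\in E_{j+1}$ for every admissible $v$. The bound (i) at the next index holds because $\|v\|_*=o(1)$. The functions $G_\theta$ of $f+v$ satisfy $G_\theta^{(t')}\ge R^{2\nu}$ on $[y-R/2,y+R/2]$, and $|G_\theta^{(i)}(y')|\le\varepsilon'$ for $i<t'$. By (2), on $B(y,R/2)$,

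$$(f+v)(u,w)\ge-C\varepsilon'+R^{2\nu}|u-y'|^{t'}/t'!+|w|^2/2 .$$

Outside that ball, (iv) gives $f+v\ge R^\nu/2$. Therefore

$$f+v\ge cR^{2\nu}R'^{\,t'}-C\varepsilon'\qquad\text{on }\mathcal A\setminus B(y',R'/2).$$

If $j<k$, the right side is at least $R'^{\,\nu}$, because $R^{2\nu}\ge R'^{\,\nu/12}$ and $t'\le\nu/4$. So $f+v$ is $(j+1)$-flat at $y'$. If $j=k$, the right side is at least $2\varepsilon'$, while $(f+v)(y')\le\varepsilon'$. Since $\varepsilon'\ge h^{\Gamma\beta}$ by (1), the plan misses.

Lemma 3 now gives $\mathbb P(E_{j+1})\ge h^{\Gamma\beta}\,\mathbb P(E_j)^5$. Iterating $k$ times proves the lemma. $\square$

### A.3 Proof of the lower bound

**Step 1: a sequence of increasingly unlikely basins.** For $1\le l\le J$, let $\sigma_l$ be the posterior standard deviation at $c_l$ given $D_0$. A bump of radius $cn^{-1/d}$ bounds it below and (F1) bounds it above, so $\sigma_l=h^{\nu+o(1)}$. Put

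$$g_l=\chi((\cdot-c_l)/\varrho)\,e_{D_0,c_l}.$$

This function is supported in $S_l$, vanishes on $D_0$, and has $g_l(c_l)=\sigma_l$. Lemma 2(b) gives $\|g_l\|\le1+Ch$. By (F1), $|g_l|\le Ch^\nu$, $\|g_l\|_*\le Ch^{\nu/2}$, and $g_l$ varies by at most $Ch^{\nu+1}$ on the core.

Define $\zeta$ and $z_l$ by

$$e^{-\zeta^2/2}=h^{\Gamma_*J\beta},\qquad z_l=6l\zeta,$$

where $\Gamma_*=\Gamma_*(d,k)$ is chosen below. Let $\mathcal E$ be the event that $F=f-\sum_{l\ge1}z_lg_l$ has these properties:

- $\|F-\psi\|_*\le\delta$;
- $F$ satisfies (iii), with $j=1$, at each of $c_1,\dots,c_J$;
- $F-h^{\nu+1}$ satisfies (iii), with $j=1$, at $c_0$.

We claim that $p:=\mathbb P(\mathcal E)\ge h^{\Gamma J\beta}$, with $\Gamma$ independent of $\Gamma_*$. The prior has full support in $C^{t_1+2}(\mathcal A)$. By compactness, $\|f-\psi\|_*\le\delta'$ therefore has probability at least $c$, for any fixed $\delta'$. On that event $\|F-\psi\|_*\le2\delta'$.

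The $(J+1)dt_1$ derivatives that appear in (iii) can then be given their required values by adding functions $\chi((x-c_l)/\varrho)(P(u)+w\cdot Q(u))$, with $P$ and $Q$ of degree less than $t_1$. The total correction has norm at most $C\delta'$. Take $\delta'$ small and apply Lemma 3 to the prior, with a box of side $h^{6\nu}/d$. Since $\nu t_1\le8\beta$, the claim follows.

On $\mathcal E$, (2) gives $F(x)\ge c|x-c_l|^{t_1}-Ch^{6\nu}$ on $S_l$, with $h^{\nu+1}$ added when $l=0$. The bounds on $g_l$ then give

$$f(c_0)\le2h^{\nu+1},\qquad f(c_l)\ge z_l\sigma_l-h^{6\nu}\ \ (l\ge1),\qquad f\ge ch^{\nu/2}\text{ outside the cores},\tag{3}$$

$$f\ge f(c_l)-h^{\nu+1/2}\ \text{ on core } l\ge1.\tag{4}$$

They also show that on $\mathcal E$, for each $j\ge1$, the function $f-z_jg_j$ is $1$-flat at $c_j$. For (iv), note that this function equals $F$ on $S_j$ and exceeds $h^{\nu+1}/2$ on every other core.

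Call the data before stage $j$ *typical* if they give $\mathcal E$ posterior probability at least $p'=p/(2J)$. For each $j$, the probability that $\mathcal E$ occurs with atypical data is at most $p'$. So with probability at least $p/2$, the data are typical before every stage $j\le J$.

We will show by induction that, on this event, stage $j$ evaluates no new point in $S_{j+1},\dots,S_J$. Fix typical data before stage $j$, on a design $D$ that has no points outside $D_0$ in $S_j,\dots,S_J$. In Steps 2–4, probabilities and expectations are conditional on these data.

**Step 2: a spare evaluation is valuable.** We have $g_j\in H_D$, so Lemma 4 applies to the process $f-z_jg_j$. With $\Gamma$ from that lemma, choose $\Gamma_*$ so that $e^{-\zeta^2/2}$ is smaller than each of $p'$, $p'^{\,\Gamma}h^{\Gamma\beta}$ and $h^{3\Gamma\beta}$. By (F3), every $k$-stage plan satisfies

$$\mathbb P(\text{the plan misses on } f)\ge\Phi(-z_j-2\zeta).\tag{5}$$

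Let $M$ be the plan's loss. Let $Y$ be an independent uniform point on the axis of $S_j$. When the plan misses, $f(Y)\le M-h^{\Gamma\beta}/2$ with probability at least $ch^{\Gamma\beta}$, by the Lipschitz bound. Hence

$$\mathbb E(M-f(Y))^+\ge e^{-\zeta^2/2}\,\Phi(-z_j-2\zeta)\ge\vartheta:=e^{-(z_j+3\zeta)^2/2}.\tag{6}$$

Note that $\vartheta$ is a fixed power of $h$.

**Step 3: a later site offers almost no direct improvement.** Fix $l>j$, and let $T$ be the union of all sites other than $S_l$. Let $M_T$ be the smallest value over $D$ and those evaluations of the plan that lie in $T$.

Let $\Omega=\{\|f-\mu\|_{C^1}\le h^{\nu-3/2}\}$. By (F1) and (F2),

$$\mathbb E\big[(1+\|f-\mu\|_{C^1})1_{\Omega^c}\big]=O(h^\infty).$$

So $\mathcal E\cap\Omega$ has positive probability. Every $f\in\Omega$ is thus within $2h^{\nu-3/2}$, in $C^1$, of a function that satisfies (3) and (4) and agrees with the data. It follows that on $\Omega$ we have $f\ge f(c_0)$ outside the cores, and $f\ge f(c_l)-\sigma_l/2$ on core $l$. Since $M_T\le f(c_0)\le\sigma_l/2$, we get

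$$M_T\le M+(\sigma_l-f(c_l))^+\quad\text{on }\Omega.$$

The variable $f(c_l)$ is normal with standard deviation at most $\sigma_l$. By (3), it exceeds $z_l\sigma_l-h^{6\nu}$ with probability greater than $e^{-\zeta^2/2}$. Its mean is therefore at least $(z_l-\zeta-1)\sigma_l$, and

$$\mathbb E(\sigma_l-f(c_l))^+\le e^{-(z_l-2\zeta)^2/2}\le e^{-(z_j+4\zeta)^2/2}=o(\vartheta).$$

Combining this with (6),

$$\mathbb E\min(M_T,f(Y))\le\mathbb EM-\vartheta/2.\tag{7}$$

**Step 4: a later site offers almost no useful information.** Suppose the first batch of a $k$-stage plan $\pi$ contains a new point $x_0\in S_l$. We construct a better plan $\pi'$. It evaluates $Y$ in place of $x_0$ and leaves $f(Y)$ unread until the end. Otherwise it follows $\pi$, to which it reports simulated observations.

List the new points requested by $\pi$ as $x_0,x_1,\dots$, in order of stage, and append $Y$. For $i\ge1$, let $D_i=D\cup\{x_1,\dots,x_{i-1}\}$, and let $Z_i$ be the innovation of $f(x_i)$ given the values on $D_i$. Put

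$$e_i=e_{D_i,x_i},\qquad\tilde e_i=e_{D_i\cup\{x_0\},x_i}.$$

Let $Z_0$ be an independent standard normal, and set $e_0=0$ and $\tilde e_0=e_{D,x_0}$. The true value at $x_i$, and the value that $\pi'$ reports to $\pi$, are respectively

$$\mu(x_i)+\sum_{m\le i}Z_me_m(x_i)\qquad\text{and}\qquad\mu(x_i)+\sum_{m\le i}Z_m\tilde e_m(x_i).$$

Each $Z_i$ is standard normal given the past. The reported sequence thus has exactly the law of a real run of $\pi$ followed by an evaluation at $Y$.

We claim that $|e_m-\tilde e_m|=O(h^\infty)$ on $T$. There are two cases.

- If $x_m\in B(c_l,3\varrho)$, then both functions are $O(h^\infty)$ on $T$, by Lemma 2(a) and Sobolev embedding.
- Otherwise, Lemma 2(a) shows that $(1-\chi((\cdot-c_l)/2\varrho))\,e_m$ is within $O(h^\infty)$ of $e_m$ in $H$. This function lies in $H_{D_m\cup\{x_0\}}$, and $\tilde e_m$ is the normalized projection of $e_m$ onto that space. So $\|e_m-\tilde e_m\|=O(h^\infty)$.

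Each sum has at most $kn+1$ terms. The largest difference between true and reported values in $T$ therefore has expectation $O(h^\infty)$. By (7), the expected loss of $\pi'$ is at most $\mathbb EM-\vartheta/2+O(h^\infty)$, which is less than $\mathbb EM-\eta$. So lookahead does not select $\pi$. This completes the induction.

**Step 5: conclusion.** With probability at least $p/2$, the data before stage $J$ are typical and $S_J$ contains no new point. The remaining $k$ stages of the policy form a $k$-stage plan, so (5) applies with $j=J$. Therefore

$$\mathrm{Reg}_k\ge\tfrac p2\,h^{\Gamma\beta}\,\Phi(-(6J+2)\zeta)\ge h^{\Gamma'J^3\beta},$$

with $\Gamma'$ depending only on $d$ and $k$. Since $h=n^{-1/d+o(1)}$, this is the claimed bound. $\square$

## B Proof of Theorem 2

Now $H$ is the space of the squared exponential kernel, and $L=N\log N$. Lemma 3, (F2) and (F3) apply unchanged.

**Preliminaries.** In one dimension, let $\sigma$ be the largest posterior standard deviation on $[0,1]$ given the grid. By symmetry it is attained at some $u_*\ge1/2$. Let $e$ be the unit-norm function that vanishes on the grid and has $e(u_*)=\sigma$. Since $|e|\le\sigma$ and $|e'|\le1$ on $[0,1]$, the point $u_*$ is at least $\sigma$ from the grid, and $e'(u_*)=0$.

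Unit-norm functions have $N$th derivative at most $\sqrt{2^NN!}$, so the interpolation error formula gives $\sigma\le e^{-cL}$. Let $\omega(u)=e^{-u^2/2}\prod_i(u-u_i)$, where the $u_i$ are the grid values. The functions $e^{-u^2/2}u^i/\sqrt{i!}$ are orthonormal, so $\|\omega\|\le e^{CL}$. Evaluating $\omega$ midway between two grid values gives $\sigma\ge e^{-CL}$. It follows that $|\omega(u_*)|\ge e^{-CL}$.

In $d$ dimensions, one minus the posterior variance is the product of the corresponding one-dimensional quantities. So the posterior standard deviation is at most $\sqrt d\,\sigma$. Interpolating between $C^0$ and $C^3$, unit-norm functions that vanish on $D_0$ have $C^2$ norm at most $e^{-cL}$.

**Upper bound.** Lemma 1 holds for this kernel. To see this, let $\kappa(x)=e^{-|x|^2/2}$ and use $V(x)=\kappa(x)(1,u,\dots,u^{m})$, whose components lie in $H$. The argument is unchanged if $W(a)\subset\mathbb R^{m+1}$ is replaced by its $\sqrt\varepsilon$-neighborhood. It then gives $|v-v'|\le3\sqrt\varepsilon$, and an expected volume of at most $C\varepsilon^{(m+1)/2}$. For $m+1$ points with $\rho$-separated $u$-coordinates, the vectors $V(x)$ have determinant at least $c\varepsilon^{m/4}$ in absolute value. Their simplex thus has $m$-dimensional volume at least $c\varepsilon^{m/4}$, and its neighborhood has volume at least $c\varepsilon^{m/4+1/2}$. Markov's inequality concludes as before.

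Now use the plan of Sect. A.1 with $k=2$, $\varepsilon_1=\sqrt\sigma$, any fixed $m_1=m$, grids of $m^2$ points per side, and $\varepsilon_2=\varepsilon_1^{m/8}$. Its expected regret is at most $C\varepsilon_1^{m/8}$. Since $m$ is arbitrary and $\eta\le e^{-N^2}$, the bound on $\mathrm{Reg}_2$ follows.

**Lower bound.** Let $E_l=[0,1]\times\{v_l\}$, for $l=1,\dots,2^{d-1}$, be the edges of $\mathcal A$ parallel to the first coordinate. Let $c_l=(u_*,v_l)$, and write $\bar x$ for a point of these edges nearest to $x$. Let $p_l(w)$ be a fixed function in the $(d-1)$-dimensional space that equals $1$ at $v_l$ and $0$ at the other vertices. Put

$$g_l=e(u)p_l(w),\qquad z_l=\Lambda^l\sqrt L,\qquad\psi=u(u-u_*)^2+\sum_iw_i(1-w_i),$$

where $\Lambda$ is a large constant. There are constants $b,\delta>0$ such that every $f$ within $3\delta$ of $\psi$ in $C^2$ has two properties:

- (a) $f(x)\ge f(\bar x)+|x-\bar x|/4$;
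- (b) along each edge, $f$ is increasing for $u\le b$, has second derivative at least $1/2$ for $|u-u_*|\le b$, and is at least $\delta$ elsewhere.

Let $\varepsilon=e^{-C_1L}$ with $C_1$ large. Let $\mathcal E$ be the event that $F=f-\sum z_lg_l$ is within $\delta$ of $\psi$ in $C^2$ and, for all $l$,

$$F(0,v_l)\in[\sigma^2,2\sigma^2],\qquad|F(c_l)|\le\varepsilon,\qquad|\partial_uF(c_l)|\le\varepsilon.$$

As in Step 1, $\mathbb P(\mathcal E)\ge e^{-CL}$ with $C$ independent of $\Lambda$. Define typical data as before, with $J=r$. On $\mathcal E$, convexity and $e'(u_*)=0$ give $f\ge z_l\sigma/2$ on the part of $E_l$ with $|u-u_*|\le b$.

Fix typical data before stage $j$, and suppose all points outside $D_0$ lie on $E_1,\dots,E_{j-1}$. Take any batch, and let $M$ be the resulting loss. Choose $y\in E_j$ within $\varepsilon$ of $c_j$, at distance at least $\varepsilon^2$ from $\bar x$ for every $x$ in the data or the batch.

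On $\mathcal E$, add to $f-z_jg_j$ a combination of $\omega p_j$ and $u\omega p_j$ that makes its value and slope at $y$ at most $\varepsilon^5$ in absolute value. This correction vanishes on the data and has norm at most $\varepsilon e^{CL}\le\sigma^3$. By (a) and (b), every evaluated point then has value at least $c\varepsilon^4$. Lemma 3 and (F3) show that, with posterior probability at least $e^{-CL-Cz_j^2}$, the function $f$ is $C$-Lipschitz and $M\ge f(y)+\varepsilon^5$. So for $Y$ uniform on $E_j$,

$$\mathbb E(M-f(Y))^+\ge\vartheta:=e^{-CL-Cz_j^2}.\tag{8}$$

Now let $x$ belong to a batch that maximizes $q$-EI, and let $M'$ be the loss without $x$. Replacing $x$ by $Y$ cannot help, so $\mathbb E(M'-f(x))^+\ge\vartheta$.

Let $\Omega=\{\|f-\mu\|_{C^2}\le\delta/2\}$. By (F2) and typicality, functions in $\Omega$ are within $3\delta$ of $\psi$, and $\mathbb E[(1+\|f\|_{C^1})1_{\Omega^c}]\le\exp(-e^{cL})$. Hence

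$$\mathbb P(f(x)<M',\ \Omega)\ge c\vartheta.\tag{9}$$

If $x\ne\bar x$, then by (a) and (9), moving $x$ to $\bar x$ lowers the expected loss by at least $|x-\bar x|\,(c\vartheta-C\exp(-e^{cL}))>0$. So $x$ lies on some edge $E_l$.

Since $M'\le f(0,v_l)\le2\sigma^2$, property (b) and (9) force $|u-u_*|\le b$ at $x$. There $f(x)\ge z_l\sigma/2$ on $\mathcal E$, and the posterior standard deviation is at most $\sigma$. For large $\Lambda$, typicality gives $\mu(x)\ge z_l\sigma/3$, and so $\mathbb P(f(x)<M')\le e^{-z_l^2/32}$. For large $\Lambda$ this contradicts (9) unless $l\le j$.

By induction, (8) holds at $j=r$ whenever the data are typical at every stage. That event has probability at least $e^{-CL}$. Since $M-\min f\ge(M-f(Y))^+$, we conclude that $\mathrm{Reg}_1\ge e^{-CL}$. $\square$
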